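# A Short Proof of Primal Recovery in Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knobloch showed that a level method, applied to the Lagrangian dual of a convex quadratic program, yields an almost feasible and almost optimal primal point, even if the dual function takes infinite values. We prove this theorem with one vector inequality and one chain of scalar inequalities, and we replace its lower bound on the objective value by a sharp one. The proof applies to every convex program with a dual optimal solution and no duality gap, provided that the subproblems of finite value are solved exactly and the domain cuts come from recession directions. As in Knobloch's theorem, the dual search box exceeds the largest component of a dual optimal solution by one.

In a separate section we show that Knobloch's oracle for differentiable convex programs produces such cuts whenever his indicator function is convex and the infimum defining it is attained.

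**MSC:** 90C25, 90C20, 90C06, 65K05

**Keywords:** level method, Lagrangian decomposition, primal recovery, recession directions, convex programming.

## 1 Problem Formulation and Assumptions

The subject of this paper is the program

$$(P)\begin{cases} f(x)\to\inf\limits_x\\ g(x)\le \mathbb O\\ h(x)\le \mathbb O,\end{cases}$$

where $f$, the $m\ge1$ components of $g$ and the $p$ components of $h$ are finite convex functions on $\mathbb R^n$. Its optimal value $f^*$ is assumed to be finite. Inequalities between vectors are read componentwise, and $\mathbb 1=(1,\dots,1)^\top$. We collect the data in the componentwise convex map

$$\Phi(x):=\big(f(x),\,g(x),\,h(x)\big).$$

Our aim is a simpler proof of the concluding theorem of Knobloch [7, Theorem 16], which constructs approximate solutions of quadratic programs from the output of a dual cutting-plane method. It appears below as Corollary 4. Section 5 treats the oracle theorems of [7] and is not needed for that proof.

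## 2 Dual Decomposition Approach

Only the constraints $g$ are dualized. For $\lambda\ge\mathbb O$ put

$$L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle,\qquad \varphi(\lambda):=\inf_{h(x)\le\mathbb O}L(x,\lambda),$$

and let $\operatorname{dom}\varphi:=\{\lambda\ge\mathbb O:\varphi(\lambda)>-\infty\}$. The dual problem (D) is to maximize $\varphi$ over $\mathbb R^m_+$. Weak duality states that $\varphi(\lambda)\le f^*$. As in [7], we work under strong duality.

**Assumption 1** *Problem (D) has an optimal solution $\lambda^*$, and $\varphi(\lambda^*)=f^*$.*

This holds under the Slater condition. It also holds whenever all constraints are affine, since $f$ is finite everywhere and $f^*$ is finite [10, Theorem 28.2].

**Definition 2** *A triple $(\kappa,\gamma,b)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$ is a RAY of (P) if*

$$\Phi(x-\sigma\kappa)\;\le\;\Phi(x)-\sigma\,(\gamma,b,\mathbb O)\qquad\forall x\in\mathbb R^n,\ \sigma\ge0.\tag{1}$$

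If $h(x)\le\mathbb O$ and $\lambda\ge\mathbb O$, then (1) gives $\varphi(\lambda)\le L(x,\lambda)-\sigma(\gamma+\langle b,\lambda\rangle)$. Letting $\sigma\to\infty$, we see that every ray supplies the *domain cut*

$$\gamma+\langle b,\lambda\rangle\le0\qquad\forall\lambda\in\operatorname{dom}\varphi.\tag{2}$$

## 3 Stopping Criterion of the Level Method

Algorithm 1 of [7] is a variant of the level method of [8]. It generates trial points $\lambda^1,\dots,\lambda^k$ in the box $\mathbb O\le\lambda\le U\cdot\mathbb 1$. How they are chosen does not matter here. The indices fall into two sets.

- For $i\in I'_k$ we have $\lambda^i\in\operatorname{dom}\varphi$. The oracle returns a minimizer $x^i$ of $L(\cdot,\lambda^i)$ subject to $h(x)\le\mathbb O$.
- For $i\in I''_k$ we have $\lambda^i\notin\operatorname{dom}\varphi$. The oracle returns a cut $\gamma_i+\langle b^i,\lambda\rangle\le0$.

Let $I'_k\ne\emptyset$ and put $\varphi_k^*:=\max_{i\in I'_k}\varphi(\lambda^i)\le f^*$. The stopping criterion is $\Delta'_k<\varepsilon$, where $\varepsilon>0$ is the prescribed precision and $\Delta'_k$ is the optimal value of

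$$\begin{cases} t\to\max\limits_{t,\lambda}\\ t-\langle g(x^i),\lambda\rangle\le f(x^i)-\varphi_k^* & i\in I'_k\\ \langle b^i,\lambda\rangle\le-\gamma_i & i\in I''_k\\ \lambda\le U\cdot\mathbb 1,\quad\lambda\ge\mathbb O.\end{cases}\tag{3}$$

This is problem (6) of [7]. There the rows with $i\in I'_k$ are written as

$$\langle -g(x^i),\lambda-\lambda^i\rangle+\varphi_k^*-L(x^i,\lambda^i)+t\le0,$$

and $\lambda^i$ cancels. The linear programming dual of (3) has the same optimal value $\Delta_k'$ and reads

$$\begin{cases}\sum\limits_{i\in I'_k}s_if(x^i)-\sum\limits_{i\in I''_k}s_i\gamma_i+U\langle\mathbb 1,w\rangle-\varphi_k^*\to\min\limits_{s,w}\\ \sum\limits_{i\in I'_k}s_i\,g(x^i)-\sum\limits_{i\in I''_k}s_ib^i\le w\\ \sum\limits_{i\in I'_k}s_i=1,\quad s\ge\mathbb O,\quad w\ge\mathbb O.\end{cases}\tag{4}$$

## 4 Obtaining Primal Solutions

The primal point is built from $s$ alone. The proof becomes short if one also keeps the multipliers $w$ of the box, because they bound the constraint violations of that point.

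**Theorem 3** *Let Assumption 1 hold and let $U=\max_j\lambda_j^*+1$. Suppose that $\Delta'_k<\varepsilon$ and that each cut $i\in I''_k$ comes from a ray $(\kappa^i,\gamma_i,b^i)$. For any optimal solution $(s,w)$ of (4) define*

$$x^\varepsilon:=\sum_{i\in I'_k}s_ix^i-\sum_{i\in I''_k}s_i\kappa^i.$$

*Then*

$$h(x^\varepsilon)\le\mathbb O,\qquad g(x^\varepsilon)\le\varepsilon\cdot\mathbb 1,\qquad f^*-(U-1)\varepsilon\le f(x^\varepsilon)\le f^*+\varepsilon.$$

*Proof.*
Put $\omega:=\langle\mathbb 1,w\rangle\ge0$. We have

$$\Phi(x^\varepsilon)\;\le\;\sum_{i\in I'_k}s_i\,\Phi(x^i)-\sum_{i\in I''_k}s_i\,(\gamma_i,b^i,\mathbb O)\;\le\;\big(f^*+\varepsilon-U\omega,\;w,\;\mathbb O\big).\tag{5}$$

For the first inequality apply (1) once for each $i\in I''_k$, and then convexity. The three blocks of the second inequality come from the objective of (4) with $\varphi_k^*+\Delta'_k\le f^*+\varepsilon$, from the first constraint of (4), and from $h(x^i)\le\mathbb O$.

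In particular, $f(x^\varepsilon)\le f^*+\varepsilon$ and $h(x^\varepsilon)\le\mathbb O$. Hence $x^\varepsilon$ is admissible in the infimum defining $\varphi(\lambda^*)=f^*$. Since $\mathbb O\le\lambda^*\le(U-1)\cdot\mathbb 1$, inequality (5) gives

$$f^*\;\le\;f(x^\varepsilon)+\langle\lambda^*,g(x^\varepsilon)\rangle\;\le\;f(x^\varepsilon)+(U-1)\omega\;\le\;f^*+\varepsilon-\omega.\tag{6}$$

Thus $\omega\le\varepsilon$. Now (5) yields $g(x^\varepsilon)\le w\le\varepsilon\cdot\mathbb 1$, and (6) yields $f(x^\varepsilon)\ge f^*-(U-1)\varepsilon$. ■

**Remarks**

- The proof bounds the *sum* of the violations, since $\sum_j\max\{0,g_j(x^\varepsilon)\}\le\omega\le\varepsilon$.
- If (3) has an optimal solution with $\lambda_j<U$ for all $j$, then $w=\mathbb O$ by complementary slackness. In that case $x^\varepsilon$ is feasible for (P).
- The ingredients are classical. Combining points and rays in a master problem goes back to Dantzig and Wolfe [3]. Multipliers of a dual box appear as penalized slacks in stabilized column generation [4]. Playing $U$ against the size of $\lambda^*$ is the usual exact penalty comparison, found in [7], [2, Theorem 3.60] and [11, Lemma 1].
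- The proof in [7] also starts from (4), but it eliminates $w$. It then carries a sum of positive parts through the estimates, isolates each constraint by a case distinction, and derives the lower bound separately. Keeping $w$ removes these steps, and with them the factor $m$ in the lower bound.
- The shortest related proof we know is that of Gladin, Gasnikov and Dvurechensky [5, Proposition 3.1], which extends Nemirovski, Onn and Rothblum [9, Proposition 5.1]. It assumes that $\varphi$ is finite on the whole search set, so it does not cover domain cuts. It uses a maximization over a ball of multipliers, the equality case of Hölder's inequality, an averaged dual point and a primal minimizer. None of these is needed in (5) and (6).

### 4.1 Linear and Convex Quadratic Programs

Let $(P_Q)$ be problem (P) with

$$f(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle,\qquad g(x)=Gx-g^0,\qquad h(x)=Hx-h^0,$$

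where $Q$ is symmetric and positive semidefinite, possibly zero. For $i\in I''_k$ the oracle of [7, (19)–(21)] computes a vector $\kappa^i$ satisfying

$$Q\kappa^i=\mathbb O,\qquad H\kappa^i\ge\mathbb O,\tag{7}$$

and returns the cut

$$\langle G\kappa^i,\lambda-\lambda^i\rangle+\langle c+G^\top\lambda^i,\kappa^i\rangle\le0.$$

In our notation, $\gamma_i=\langle c,\kappa^i\rangle$ and $b^i=G\kappa^i$. Problem (19) of [7] is printed with "min" where "max" is needed. This does not affect us, since we use only the constraints (7).

**Corollary 4 (Knobloch's theorem, sharpened)** *Let $(P_Q)$ have a finite optimal value, let $\lambda^*$ solve (D), and let $U=\max_j\lambda^*_j+1$. Suppose that the level method with this oracle meets its stopping criterion after $k$ iterations. Then, for every optimal solution of (4), the point $x^\varepsilon$ satisfies*

$$Hx^\varepsilon-h^0\le\mathbb O,\qquad Gx^\varepsilon-g^0\le\varepsilon\cdot\mathbb 1,$$

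$$f(x^\varepsilon)\in[f^*-(U-1)\varepsilon,\;f^*+\varepsilon]\subseteq[f^*-U\varepsilon m,\;f^*+\varepsilon].$$

*Proof.*
The constraints are affine, so Assumption 1 holds. By (7),

$$\Phi(x-\sigma\kappa^i)=\Phi(x)-\sigma\big(\langle c,\kappa^i\rangle,\,G\kappa^i,\,H\kappa^i\big)\le\Phi(x)-\sigma(\gamma_i,b^i,\mathbb O)$$

for all $x$ and all $\sigma\ge0$. Hence Theorem 3 applies. ■

The larger interval is the one stated in [7, Theorem 16], so that theorem is now completely proved.

**Example 5** *Let $a>0$ and $0<\delta<\varepsilon$. On $\mathbb R$ take $f(x)=-ax$, $g(x)=x$ and $h(x)=x-\delta$. Then $f^*=0$, $\lambda^*=a$ and $U=a+1$. At $\lambda^1=a$ the Lagrangian vanishes identically, so the oracle may return $x^1=\delta$. This gives $\Delta'_1=\delta<\varepsilon$ and $x^\varepsilon=\delta$, whence*

$$g(x^\varepsilon)=\delta,\qquad f(x^\varepsilon)=f^*-(U-1)\delta.$$

*Letting $\delta\uparrow\varepsilon$ shows that the bound on $g$ and the lower bound on $f$ in Theorem 3 are sharp.*

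## 5 Realization of the Oracle

We now show that the general oracle of [7] also produces rays. Let $f$, $g$ and $h$ be differentiable, and write $G(x)$ and $H(x)$ for the Jacobians of $g$ and $h$. Knobloch's indicator function is

$$\eta(\lambda):=\inf_{x,\ \mu\ge\mathbb O}\|R(x,\lambda,\mu)\|^2,\qquad R(x,\lambda,\mu):=\nabla f(x)+G(x)^\top\lambda+H(x)^\top\mu.$$

We keep Assumptions 5 and 11 of [7]. The regularity condition on the constraints $h$, which is Assumption 2 there, will not be needed.

**Assumption 6** *The function $\eta$ is convex on $\mathbb R^m$, and the infimum defining $\eta(\lambda)$ is attained for every $\lambda\ge\mathbb O$.*

The next lemma is the gradient form of a known property of minimal displacement vectors [1, Proposition 2.4]. See also [6, Section 3.3] for the link between shortest gradients and recession directions.

**Lemma 7** *Let $F$ be convex and differentiable on $\mathbb R^n$, and let $\kappa=\nabla F(x^0)$ have the least norm among all gradients of $F$. Then $\nabla F(x^0-\tau\kappa)=\kappa$ for all $\tau\ge0$.*

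*Proof.*
For $\tau>0$ let $y$ minimize the strongly convex function $F(y)+\|y-x^0\|^2/(2\tau)$, and put $q:=\nabla F(y)$. Then $y=x^0-\tau q$. Monotonicity of $\nabla F$ gives $\langle\kappa-q,q\rangle\ge0$. Therefore $\|\kappa-q\|^2\le\|\kappa\|^2-\|q\|^2\le0$, that is, $q=\kappa$. ■

**Theorem 8** *Let Assumption 6 hold, let $\lambda^0\ge\mathbb O$, and let $(x^0,\mu^0)$ attain $\eta(\lambda^0)$. Put*

$$\kappa:=R(x^0,\lambda^0,\mu^0),\qquad b:=G(x^0)\kappa,\qquad\gamma:=\eta(\lambda^0)-\langle b,\lambda^0\rangle.$$

*Then $\nabla\eta(\lambda^0)=2b$ and $(\kappa,\gamma,b)$ is a ray. Moreover, $\lambda^0\in\operatorname{dom}\varphi$ if and only if $\eta(\lambda^0)=0$.*

*Proof.*
The finite convex function $\eta$ has a subgradient at $\lambda^0$. Write any such subgradient as $2a$. Then

$$\|R(x,\lambda,\mu)\|^2-2\langle a,\lambda-\lambda^0\rangle\ge\|\kappa\|^2\qquad\forall x\in\mathbb R^n,\ \lambda\in\mathbb R^m,\ \mu\ge\mathbb O.$$

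Put $x_\tau:=x^0-\tau\kappa$ and $F:=L(\cdot,\lambda^0)+\langle\mu^0,h(\cdot)\rangle$. By Lemma 7, equality holds at $(x_\tau,\lambda^0,\mu^0)$ for every $\tau\ge0$. Since $R$ is affine in $(\lambda,\mu)$, the first-order condition in these variables is

$$\langle R(x_\tau,\lambda,\mu),\kappa\rangle\ge\|\kappa\|^2+\langle a,\lambda-\lambda^0\rangle\qquad\forall\lambda\in\mathbb R^m,\ \mu\ge\mathbb O.$$

Comparing the coefficients of $\lambda$ gives $G(x_\tau)\kappa=a$. At $\tau=0$ this says $a=b$, so the subgradient is unique and $\nabla\eta(\lambda^0)=2b$. Comparing also the constant terms and the coefficients of $\mu$, we obtain

$$\langle\nabla f(x_\tau),\kappa\rangle\ge\gamma,\qquad G(x_\tau)\kappa=b,\qquad H(x_\tau)\kappa\ge\mathbb O.$$

By the mean value theorem, (1) holds for $x=x^0$. For arbitrary $x$ and $\tau>\sigma\ge0$, convexity then gives

$$\Phi\big((1-\tfrac\sigma\tau)x+\tfrac\sigma\tau x_\tau\big)\le(1-\tfrac\sigma\tau)\Phi(x)+\tfrac\sigma\tau\Phi(x^0)-\sigma(\gamma,b,\mathbb O).$$

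Letting $\tau\to\infty$ proves (1).

If $\eta(\lambda^0)>0$, then $\lambda^0$ violates the cut (2), so $\lambda^0\notin\operatorname{dom}\varphi$. If $\eta(\lambda^0)=0$, then $x^0$ minimizes $F$. In that case $L(x,\lambda^0)\ge F(x)\ge F(x^0)$ whenever $h(x)\le\mathbb O$, so $\lambda^0\in\operatorname{dom}\varphi$. ■

**Remarks**

- The cut of this ray is $\langle b,\lambda-\lambda^0\rangle+\eta(\lambda^0)\le0$, which is the cut returned by Algorithm 13 of [7]. It implies the weaker cut $\langle 2b,\lambda-\lambda^0\rangle+\eta(\lambda^0)\le0$ established in Theorems 8 and 12 of [7].
- Under Assumptions 1 and 6, Theorem 3 therefore applies to differentiable convex programs solved with that oracle. As in [7], the subproblems of finite value must have minimizers.
- For $(P_Q)$, the number $\eta(\lambda)$ is the squared distance from $-(c+G^\top\lambda)$ to the cone $\{Qx+H^\top\mu:x\in\mathbb R^n,\ \mu\ge\mathbb O\}$. This cone is finitely generated, hence closed and convex, so Assumption 6 holds. Thus Corollary 4 remains true for the oracle based on $\eta$, as announced without proof at the end of [7].
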